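# Exact Termination Exponents of Ratio Consensus in the presence of Heavy-Tailed Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-min test stops ratio consensus once the ratios in the network agree within a tolerance $\rho$. The analysis of such tests presumes a bound on the delays. This article determines how long the test must wait when there is no bound. The network is fixed and strongly connected, with positive self weights, and the test sees the packets in flight. The delays are independent, with $\mathbb P(\tau=t)\asymp(1+t)^{-1-\alpha}$ and $0<\alpha<1$. The following holds almost surely unless the agents reach the exact average in finite time, an event that is null for almost every choice of weights. For $\alpha>1/4$ the termination time is $\rho^{-\kappa(\alpha)+o(1)}$. The exponent is explicit, does not depend on the network, and changes its formula at each of the infinitely many values $\alpha=1/(4\cos^2(\pi/n))$, $n\ge4$. For $\alpha\le1/4$ and small $\rho$, the tolerance is violated at $k^{(1+\sqrt{1-4\alpha})/2+o(1)}$ of the first $k$ iterations. Both results come from determining how often the error exceeds a given power of the iteration count.

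## I. INTRODUCTION

Ratio consensus, also called push-sum, computes an average over a directed network by running two linear iterations and dividing one by the other [1]. Hadjicostis and Charalambous showed that it remains exact under bounded time-varying delays [2]. Since the convergence is asymptotic, the agents need a rule for stopping. Max-min consensus was used for this purpose in [3], and was carried over to ratio consensus with delays by Prakash, Talukdar, Attree, Patel and Salapaka [4]. Their analysis follows the largest and smallest recent ratios, and shows that the gap between them tends to zero. It allows packets to overtake one another, but it needs a delay bound $\bar\tau$ and gives no estimate of the termination time.

This article asks how long the gap takes to fall below $\rho$ when $\bar\tau$ does not exist. We take independent delays with tail exponent $\alpha\in(0,1)$. The error at a given iteration $k$ is then at most $k^{-\alpha+o(1)}$ in probability, which suggests a termination time of $\rho^{-1/\alpha}$. The true time is much longer. Define

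$$\lambda_0=0,\qquad \lambda_1=1,\qquad \alpha\lambda_{j+1}=\lambda_j-\lambda_{j-1},\tag{1}$$

and let $\lambda_J$ be the last term before this sequence stops increasing. Outside the event of exact agreement in finite time, the termination time is almost surely $\rho^{-\lambda_J/\alpha+o(1)}$ (Theorem 4.2). The exponent is $4$ at $\alpha=1/2$ and $27$ at $\alpha=1/3$. For $\alpha\le1/4$ the sequence increases forever, and we obtain instead the growth exponent of the number of violations (Theorem 4.3). Theorem 4.1 interpolates between the typical and the worst errors.

The heuristic behind (1) is a relay. Most of the mass is in transit, so the denominators decay like $k^{\alpha-1}$. A packet sent at time $S$ and delivered at time $T$ therefore outweighs the other traffic for about $T/S$ iterations, and reinstates an old ratio. One of the packets sent during these iterations has a delay of order $(T/S)^{1/\alpha}$, and passes the ratio on. Taking logarithms gives (1). The main work is to show that this relay takes place and that nothing preserves an error for longer.

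Earlier results on unbounded delays concern other regimes. The running-sum protocol of [5] tolerates random losses, but in effect delivers mass in the order in which it was sent. In [6] the intervals between successful transmissions may grow logarithmically. Gerencsér and Gerencsér [7] identify the sharp almost sure rate for stationary random matrices of a fixed size, and that rate is exponential. In our setting the number of packets in flight grows without bound and the rate is polynomial. To our knowledge it has not been determined before.

Several tools are borrowed. Lemma 4.1(a) is a two-sided form of the strong renewal theorem [8], [9]. The martingale of Section III is standard for directed polymers [10], and the successive raising of a threshold in Lemma 4.5 follows De Giorgi's level set method. A related random graph with power-law edge lengths was studied in [11].

Section II fixes the definitions and Section III describes the iteration. Section IV contains the analysis, with the theorems in its last subsection. Section V evaluates the exponents and Section VI concludes.

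## II. DEFINITIONS

The letters $c,C$ denote positive constants that may depend on the network, the delay laws, the initial condition and fixed exponents, but not on times or tolerances. A *dyadic* number is one of $1,2,4,\dots$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

*Definition 1:* (Network) The graph is strongly connected and has $N\ge2$ nodes. A link from $j$ to $i\ne j$ is written $(i,j)$. The matrix $P=[p_{ij}]$ is column stochastic, and $p_{ij}>0$ exactly when $i=j$ or $(i,j)$ is a link. Its smallest positive entry is $p_{\min}$.

*Definition 2:* (Heavy-Tailed Delays) The delays $\tau_{ij}(k)$ are independent, and their laws do not depend on $k$. For some $\alpha\in(0,1)$ and all integers $t\ge0$,
$$c(1+t)^{-1-\alpha}\le\mathbb P(\tau_{ij}(k)=t)\le C(1+t)^{-1-\alpha}.$$

*Definition 3:* (Points and Packets) A point is a pair $v=(i,k)$, and its time is $t_v=k$. The point $(j,k)$ emits a self packet of weight $p_{jj}$, which lands at $(j,k+1)$. For each link $(i,j)$ it also emits a link packet of weight $p_{ij}$, which lands at $(i,k+1+\tau_{ij}(k))$. A packet $e$ has origin $e^-$, landing point $e^+$, weight $p_e$ and length $\ell_e=t_{e^+}-t_{e^-}$. It is *in flight* at time $k$ if $t_{e^-}<k\le t_{e^+}$. The delays of the packets emitted before time $k$ generate the $\sigma$-field $\mathcal F_k$.

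*Definition 4:* (Token) A token moves from a point along one of the packets emitted there, choosing $e$ with probability $p_e$. Given the delays, $g(a,v)$ is the probability that a token started at $a$ visits $v$. We put $u(a,v)=\mathbb Eg(a,v)$.

A token never uses a delay twice. After averaging over the delays it is therefore a Markov chain, the *averaged token*, with a kernel $\pi(a,b)\le C(t_b-t_a)^{-1-\alpha}$ and visiting probabilities $u$.

*Definition 5:* (Relay Sequence) Let $J$ be the first index with $\lambda_{J+1}\le\lambda_J$ in (1). If there is none, put $J=\lambda_J=\infty$. For $1\le j<J$, let $\sigma_j$ be the affine function with $\sigma_j(\lambda_j)=\lambda_{j-1}$ and $\sigma_j(\lambda_{j+1})=\lambda_j$. Let $\sigma=\sigma_j$ on $[\lambda_j,\lambda_{j+1}]$.

If $\alpha>1/4$, write $\alpha=1/(4\cos^2\vartheta)$ with $0<\vartheta<\pi/3$. Solving (1) gives
$$\lambda_j=\alpha^{-(j-1)/2}\,\frac{\sin j\vartheta}{\sin\vartheta},\qquad J=\lceil\pi/\vartheta\rceil-2.\tag{2}$$
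If $\alpha\le1/4$, the characteristic roots of (1) are real and exceed one. Then $J=\infty$, $\lambda_j\to\infty$ and $\lambda_{j-1}/\lambda_j\to\theta:=(1-\sqrt{1-4\alpha})/2$.

The slope of $\sigma_j$ is $\theta_j=\lambda_{j+1}/\lambda_{j+2}>\alpha$. It is less than one exactly when $j+1<J$. In that case
$$\sigma_{j+1}(l)-\sigma_j(\sigma_{j+1}(l))=\alpha l\qquad(l\in\mathbb R),\tag{3}$$
because both sides are affine and agree at $\lambda_{j+1}$ and $\lambda_{j+2}$. We have $\sigma_1(l)=\alpha(l-1)/(1-\alpha)$, and (3) gives $(1-\theta_j)\sigma_{j+1}(0)=\sigma_j(0)$. Hence $\sigma_j(0)\le-\alpha$ for all $1\le j<J$.

## III. RATIO CONSENSUS WITHOUT A DELAY BOUND

The numerators $x_i(0)$ are deterministic and not all equal, with average $\bar x$, and $y_i(0)=1$. Both $x$ and $y$ obey
$$\xi(v)=\sum_{e:\,e^+=v}p_e\,\xi(e^-).\tag{4}$$
This is the iteration of [2], [4] with delays of every size allowed. Put $r=x/y$ and $z=x-\bar xy$, so that $r-\bar x=z/y$ and $\sum_iz_i(0)=0$.

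Let $M(k)$ and $m(k)$ be the largest and smallest values of $r(e^-)$ over the packets in flight at time $k\ge1$. Every ratio at a time $\ge k$ is a convex combination of these values. So is $\bar x$, since mass is conserved. Thus $M$ is nonincreasing, $m$ is nondecreasing, and all ratios are within $\rho$ of $\bar x$ from the *termination time*
$$K_\rho=\inf\{k\ge1:M(k)-m(k)<\rho\}$$
onwards. These envelopes replace the window maximum and minimum of [4]. The test is idealized, in that it sees the packets in flight at no cost.

We count violations by
$$\nu(T,\rho)=\#\{v:\ T\le t_v<4T,\ |r(v)-\bar x|>\rho\}.$$
Let $\mathcal E$ be the event of *exact agreement*, on which $z$ vanishes at all but finitely many points.

A *solution* started at time $s$ vanishes before $s$, is deterministic at $s$, and obeys (4) afterwards. Examples are $y$, $z$ and $g(a,\cdot)$. For $k>s$, let $\mu_k(a)$ be the sum of $p_e\xi(e^-)$ over the packets in flight at time $k$ that land at $a$. Let $\mu_s$ be the initial data. Then
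$$\xi(v)=\sum_a\mu_k(a)g(a,v)\qquad(t_v\ge k),\tag{5}$$
where $\mu_k$ is $\mathcal F_k$-measurable and the functions $g(a,\cdot)$ with $t_a\ge k$ are independent of $\mathcal F_k$.

Suppose that $H(w)=\sum_a\pi(w,a)H(a)$ whenever $s\le t_w<T$. Then $\sum_a\mu_t(a)H(a)$, $s\le t\le T$, is a martingale with increments
$$D_t=\sum_{w:\,t_w=t}\xi(w)\sum_{e:\,e^-=w}p_e\big(H(e^+)-H(w)\big).\tag{6}$$
This remains true for a random $H$ independent of $\mathcal F_T$, once $H$ is added to the filtration. By Jensen's inequality,
$$\mathbb E|D_t|^q\le C\sum_{t_w=t}\mathbb E|\xi(w)|^q\,\Gamma_q(w),\qquad \Gamma_q(w)=\sum_a\pi(w,a)\,\mathbb E|H(a)-H(w)|^q.\tag{7}$$

We use three standard facts.

- **(F1)** Martingale differences satisfy $\mathbb E|\sum D_t|^q\le C\sum\mathbb E|D_t|^q$ for $1<q\le2$ [12]. For $q>2$ the same holds with $C\,\mathbb E(\sum\mathbb E[D_t^2\mid\mathcal F_t])^{q/2}$ added on the right [13, Theorem 21.1].
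- **(F2)** Let $X_t\ge0$ be $\mathcal F_{t+1}$-measurable, with compensator $\sum\mathbb E[X_t\mid\mathcal F_t]$. The probability that $\sum X_t>a$ while the compensator is at most $b$ is at most $b/a$. This is Markov's inequality, applied after stopping just before the compensator exceeds $b$.
- **(F3)** If the conditional probabilities of a sequence of adapted events have an infinite sum, then almost surely infinitely many of the events occur [14, Theorem 12.15].

## IV. TERMINATION TIME

### A. The Averaged Token

*Lemma 4.1:* Let $d=t_b-t_a\ge0$.

(a) We have $u(a,b)\le C(1+d)^{\alpha-1}$. If $d\ge N$, then also $u(a,b)\ge c(1+d)^{\alpha-1}$.

(b) If $0\le t_{a'}-t_a\le h$ and $1\le h\le d/4$, then
$$|u(a,b)-u(a',b)|\le \frac{Ch^\alpha\log d}{d},\qquad \sum_{w:\,t_w\le t_b}|u(a,w)-u(a',w)|\le Ch^\alpha\log d .$$

*Proof:* Fix a node $i$. The nodes visited by the averaged token form a finite irreducible chain, so the number of steps needed to reach $i$ has a geometric tail. If $n$ steps take time $t$, one of them has length at least $t/n$. Given the nodes visited, this event has probability at most $Cn(t/n)^{-1-\alpha}$. Hence every passage time to $i$ equals $t$ with probability at most $C(1+t)^{-1-\alpha}$.

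Let $f$ be the law of the return time to $i$, so that $f(1)=p_{ii}$. Following a fixed cycle with all delays but one equal to zero gives $f(t)\ge ct^{-1-\alpha}$ for $t\ge N$. Put
$$U=\sum_{n\ge0}f^{*n},\qquad F(t)=\sum_{s>t}f(s)\asymp(1+t)^{-\alpha},\qquad \tilde f(t)=tf(t).$$
Generating functions give, for $t\geq0$,
$$(F*U)(t)=1,\qquad tU(t)=(\tilde f*U*U)(t).$$

The first identity yields $\sum_{s\le t}U(s)\asymp(1+t)^\alpha$. It also yields $\tilde f*U\le C$, since $\tilde f\le CF$. Conversely, $F(s)\le C\tilde f(s)$ for $s\ge N$. For $s<N$ and $t\ge1$ we have $U(t-s)\le CU(t)\le C(\tilde f*U)(t)$. Hence $(\tilde f*U)(t)\ge c$ for $t\ge1$. The second identity now gives $U(t)\asymp(1+t)^{\alpha-1}$. Convolving with the passage time to $i$, which is less than $N$ with positive probability, proves (a).

For (b), write $f$ as a mixture in which the uniform law on $[\ell,2\ell)$ has weight $c\ell^{-\alpha}$, for each dyadic $\ell\ge N$. Among $n$ independent draws, let $\ell_*$ be the largest $\ell$ used, or $1$ if none is used. Then $\mathbb P(\ell_*<\ell)\le\exp(-cn\ell^{-\alpha})$, so $\mathbb E[1/\ell_*]\le Cn^{-1/\alpha}$. Shifting by $s$ changes a uniform law on $\ell$ consecutive integers by at most $2s/\ell$ in $\ell^1$. Therefore
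$$\sum_t|U(t)-U(t-s)|\le\sum_{n\ge0}\min(2,Csn^{-1/\alpha})\le Cs^\alpha .$$
Subtracting the second identity at $t$ and $t-s$, and using $\tilde f*U\le C$, we obtain
$$t\,|U(t)-U(t-s)|\le Cs^\alpha+sU(t-s)\le Cs^\alpha\qquad(s\le t/2).$$

Take $t_a=0$, and let $X$ be the time at which the token from $a'$ is first at $i$. Then $u(a',(i,t))=\mathbb EU(t-X)$ and $\mathbb E\min(X,d)^\alpha\le Ch^\alpha\log d$. It follows that
$$\sum_{t\le d}|u(a',(i,t))-U(t)|\le Ch^\alpha\log d,\qquad |u(a',(i,d))-U(d)|\le \frac{Ch^\alpha\log d}{d}.$$
In the second bound, the event $X>d/2$ contributes at most $Cd^{-\alpha}U(d)+Cd^{-1-\alpha}\sum_{t\le d}U(t)\le C/d$. The same bounds hold for $a$, and (b) follows. ∎

### B. The Denominator State

*Lemma 4.2:* Let $A_q=\sum_{t_w\le t_a+R}g(a,w)^q$, where $R\ge1$. For fixed $q>1$ and $s\ge1$, we have $\|A_q\|_s\le CR^{\alpha-c}$.

*Proof:* Take $t_a=0$. For $t_w<t_v$, let $V(w,v)$ be the variance of $u(b,v)$ when $b$ has law $\pi(w,\cdot)$. By the law of total variance, $\sum_{e^-=w}p_e\operatorname{Var}u(e^+,v)\le V(w,v)$. A self packet is deterministic, and a link packet has $p_e\le1-p_{\min}$. So the martingale (6) with $H=u(\cdot,v)$ gives
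$$\mathbb Eg(a,v)^2\le u(a,v)^2+(1-p_{\min})\sum_w\mathbb Eg(a,w)^2\,V(w,v).$$
Along the averaged token, $u(\cdot,v)$ is a martingale ending in the indicator of a visit to $v$. Computing its variance gives
$$\sum_wu(a,w)V(w,v)\le u(a,v).$$

Write $\widehat\phi(i)=\sum_te^{-t/R}\phi(a,(i,t))$, and put $Z=\max_i\widehat{\mathbb Eg^2}(i)/\widehat u(i)\le1$. Since $V$ is invariant under time shifts, the two displays imply
$$Z\le\max_i\widehat{u^2}(i)/\widehat u(i)+(1-p_{\min})Z.$$
By Lemma 4.1, $\widehat u(i)\asymp R^\alpha$. Also $\widehat{u^2}(i)\le CR^{\alpha^2}$, because $2\alpha-2\le\alpha^2-1$. Hence $\mathbb EA_2\le CR^{\alpha^2}$.

Each step of the averaged token is longer than $R$ with probability at least $cR^{-\alpha}$. The number of points it visits up to time $R$ is thus dominated by a geometric variable, and Jensen's inequality gives $\|A_1\|_{2s}\le CR^\alpha$. Now $A_q\le A_2$ for $q\ge2$, and $A_q\le A_1^{2-q}A_2^{q-1}$ for $q\le2$. So $\mathbb EA_q\le CR^{\alpha-c}$. Since $A_q\le A_1$, interpolation between $L^1$ and $L^{2s}$ finishes the proof. ∎

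*Lemma 4.3:* (a) For $1<q<1/(1-\alpha)$ and $t_v\ge t_a$, we have $\|g(a,v)\|_q\le C(1+t_v-t_a)^{\alpha-1}$.

(b) For every $\eta>0$, almost surely $\min_iy_i(k)\ge k^{\alpha-1-\eta}$ for all large $k$.

*Proof:* Fix $v$, put $k=t_v$, and take $H=u(\cdot,v)$. For $d=k-t_w\ge2$,
$$\Gamma_q(w)\le Cd^{-\alpha}d^{q(\alpha-1)}\log^qd.\tag{8}$$
Indeed, steps of length $h\le d/4$ contribute at most $C\sum_hh^{-1-\alpha}(h^\alpha d^{-1}\log d)^q$ by Lemma 4.1(b). Longer steps contribute at most $Cd^{-\alpha}d^{q(\alpha-1)}+Cd^{-1-\alpha}\sum_{t\le d}(1+t)^{q(\alpha-1)}$.

Let $R\ge4N$ be dyadic, and let $k-R\le t_a<k-R/2$. By (F1), (7), (8) and Lemma 4.2,
$$\big\|\mathbb E[g(a,v)\mid\mathcal F_{k-R/2}]-u(a,v)\big\|_q\le CR^{\alpha-1}\log R\,\Big[(R^{-\alpha}\mathbb EA_q)^{1/q}+(R^{-\alpha}\|A_2\|_{q/2})^{1/2}\Big]\le CR^{-c}u(a,v).$$
The second term in the bracket is present only for $q>2$, in which case (8) also holds with exponent $2$. For $t_a\ge k-R/2$ the left side is zero.

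Let $\xi$ be a nonnegative solution, and put $Y_t=\mathbb E[\xi(v)\mid\mathcal F_t]=\sum_a\mu_t(a)u(a,v)$. By (5) and Minkowski's inequality,
$$\mathbb E\big[|Y_{k-R/2}-Y_s|^q\mid\mathcal F_s\big]^{1/q}\le CR^{-c}Y_s\qquad(k-R\le s\le k-R/2).$$
The product of the factors $1+CR^{-c}$ over dyadic $R$ converges. Chaining the last bound therefore gives, for dyadic $R_0\ge2N$,
$$\mathbb E\big[|Y_{k-R_0}-Y_s|^q\mid\mathcal F_s\big]^{1/q}\le CR_0^{-c}Y_s\qquad(s\le k-R_0).\tag{9}$$

For (a), fix $R_0$. If $t_b\ge k-R_0$, then $g(b,v)\le Cu(b,v)$ almost surely, since $g\le1$ and only finitely many positive values of $u$ are involved. So $\xi(v)\le CY_{k-R_0}$, and (a) follows from (9) with $\xi=g(a,\cdot)$. The case $k-t_a<R_0$ is trivial.

For (b), take $\xi=y$ and $\delta>0$. The self packets and Lemma 4.1(a) give $Y_{t+1}\ge c_1Y_t$ for $t<k-R_0$, where $c_1\in(0,1)$ does not depend on $R_0$. Consider the successive times up to $k-R_0$ at which $Y$ falls below half its value at the previous such time, starting from time $0$. By (9) and Doob's inequality, each occurs with conditional probability at most $CR_0^{-c}$. Choose $R_0$ to make this at most $e^{-2/\delta}$, and put $n=\lceil\delta\log k\rceil$. Outside an event of probability $k^{-2}$,
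$$Y_{k-R_0}\ge(c_1/2)^nY_0 .$$
Following self packets shows that $\sum_jy_j(k)\ge p_{\min}^{R_0}Y_{k-R_0}$. Also $Y_0\ge ck^{\alpha-1}$. As $\delta$ is arbitrary, the Borel–Cantelli lemma proves (b) with the maximum in place of the minimum.

Finally, cut $[k-Nn,k]$ into $N$ windows of length $n$. The probability that a given link delivers, within a window, none of the packets sent during it is at most $\prod_{t\le n}Ct^{-\alpha}=C^n(n!)^{-\alpha}$. This is summable in $k$. Hence eventually every link delivers in every window, and
$$\min_iy_i(k)\ge p_{\min}^{Nn}\max_jy_j(k-Nn).$$
Taking $\delta$ small proves (b). ∎

### C. The Numerator Error

*Lemma 4.4:* For every $\eta>0$, we have $\mathbb E|z_i(k)|\le C(1+k)^{\eta-1}$.

*Proof:* Fix $q\in(1,2]$ with $q<1/(1-\alpha)$. Let $v=(i,k)$ with $k$ large, and let $T=\lceil k/2\rceil$. Let $H(w)$ be the conditional expectation of $g(w,v)$ given the delays of the packets emitted at times $\ge T$. Then $H$ is admissible in (6), and the martingale runs from $\sum_jz_j(0)H(j,0)$ to $z(v)$.

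For $t_w<T$, decomposing at the last point before time $T$ gives
$$H(w)=\sum_{t_b<T}u(w,b)\chi(b),\qquad \chi(b)=\sum_{t_a\ge T}\pi(b,a)g(a,v).$$
Splitting the last sum at time $3k/4$ and using Lemma 4.3(a), we find $\|\chi(b)\|_q\le Ck^{\alpha-1}(T-t_b)^{-\alpha}$. Hence $\|H(w)\|_q\le Ck^{\alpha-1}$.

Put $d=T-t_w$, and let $0\le t_a-t_w\le h$ with $1\le h\le d/8$. Use the summed bound of Lemma 4.1(b) for $t_b-t_w\le d/2$, and the pointwise bound for the remaining $b$. This gives
$$\|H(a)-H(w)\|_q\le Ck^{\alpha-1}(h/d)^\alpha\log k.\tag{10}$$
Steps longer than $d/8$ have total probability at most $Cd^{-\alpha}$. If they land by time $3k/4$, then $\|H(a)\|_q\le Ck^{\alpha-1}$. Those landing later contribute at most $Ck^{-1-\alpha}\sum_{t\le k}(1+t)^{q(\alpha-1)}$ to $\sum_a\pi(w,a)\mathbb E|H(a)|^q$. Altogether,
$$\Gamma_q(w)\le Ck^{q(\alpha-1)}d^{-\alpha}\log^2k.$$

Since $\sum_jz_j(0)=0$, inequality (10) with $h=1$ also bounds the initial value of the martingale. Put $\phi(k)=\sum_i\mathbb E|z_i(k)|^q$ and $\delta=(q-1)(1-\alpha)>0$. Then (F1) and (7) give
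$$\phi(k)\le Ck^{\alpha-1-\delta}\log^2k\,\Big(k^{-\alpha}+\sum_{s<T}\phi(s)(T-s)^{-\alpha}\Big).$$
A bound $\phi(k)\le C(1+k)^{\beta-1}$ with $\beta>0$ therefore implies the same bound with $\beta-\delta/2$ in place of $\beta$. As $\phi$ is bounded, finitely many repetitions give $\phi(k)\le C/(1+k)$. Thus $\mathbb E|z_i(k)|\le C(1+k)^{-1/q}$, and $q$ can be taken arbitrarily close to $1$. ∎

### D. Upper Bound on the Number of Violations

Fix $\gamma>0$, $A>0$ and an integer $j_0\geq1$. Let $\Lambda=2^{\gamma n}$ and $\epsilon=\Lambda^{-\alpha}/j_0$. For $j\ge1$ put
$$\xi_j=\big(z/\epsilon-(j-1)y\big)_+,\qquad \mathcal B_j=\{\xi_j>0\}=\{r-\bar x>(j-1)\epsilon\}.$$
For dyadic $k=\Lambda^l\le\Lambda^A$, the *block* $I_k$ consists of the points with times in $[k,2k)$.

For random $X$ and deterministic $Y>0$, write $X\prec Y$ if for every $\eta>0$, almost surely, $X\le\Lambda^\eta Y$ for all large $n$ and all such $k$. There are only $O(n)$ values of $k$. So, by (F2) and the Borel–Cantelli lemma, a nonnegative sum is $\prec Y$ whenever its compensator is. The same holds for conditional expectations.

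*Lemma 4.5:* For $1\le j<J$,
$$|\mathcal B_{j+1}\cap I_k|\prec\Lambda^{l-\sigma_j(l)}.\tag{11}$$
If $J<\infty$ and $\lambda_J<\lambda_J+\eta<A$, then almost surely, for large $n$, no packet emitted from $\mathcal B_J$ is in flight at time $\lfloor\Lambda^{\lambda_J+\eta}\rfloor+1$. The same statements hold with $-z$ in place of $z$.

*Proof:* By convexity, $\xi_j$ satisfies (4) with "$\le$" in place of "$=$". It therefore satisfies (5) with "$\le$". Moreover, the quantity
$$W_j(k)=\sum_{e\text{ in flight at }k}p_e\,\xi_j(e^-)$$
is nonincreasing in $k$, and every point of $\mathcal B_j$ is reached from time $0$ by a chain of packets inside $\mathcal B_j$.

We first record a consequence:

> (∗) If $\mathcal B_j$ has $\prec\Lambda^{\beta}$ points in a deterministic initial time interval, then all packets emitted by these points land at times $\prec\Lambda^{\beta/\alpha}$.

Indeed, for $\alpha'<\alpha$ the sum of $\ell_e^{\alpha'}$ over these packets has compensator $\prec\Lambda^\beta$. So their total length, which is at most $(\sum\ell_e^{\alpha'})^{1/\alpha'}$, is $\prec\Lambda^{\beta/\alpha'}$. By the chain property, this total bounds every landing time.

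We now prove by induction on $j<J$ that
$$W_j(k)\prec\Lambda^{(\alpha-1)\sigma_j(l)}.\tag{12}$$
Lemma 4.4 gives $\mathbb EW_1(k)\le C\Lambda^\alpha\sum_{s<k}(1+s)^{\eta-1}(k-s)^{-\alpha}\le C\Lambda^\alpha k^{\eta-\alpha}$ for every $\eta>0$. This is (12) for $j=1$.

*Step 1: (12) implies (11).* For $1<q<1/(1-\alpha)$, Minkowski's inequality and Lemma 4.3(a) give
$$\mathbb E\Big[\sum_{I_k}\xi_j^q\,\Big|\,\mathcal F_k\Big]\le CW_j(k)^q\,k^{1+q(\alpha-1)}.$$
On $\mathcal B_{j+1}$ we have $\xi_j>y$, and $\max_{I_k}(1/y)\prec k^{1-\alpha}$ by Lemma 4.3(b). Bound the indicator of $\mathcal B_{j+1}$ by $(\xi_j/y)^q$, and bound $\xi_{j+1}$ by $\xi_j^q/y^{q-1}$. Letting $q\uparrow1/(1-\alpha)$ gives (11), together with
$$\sum_{I_k}\xi_{j+1}\prec\Lambda^{\alpha l-\sigma_j(l)}.\tag{13}$$
Since $\sigma_j(0)\le-\alpha$, both bounds remain valid when the points at time $0$ are added to $I_1$. We include them from now on.

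*Step 2: (11) and (13) imply (12) for $j+1$, if $j+1<J$.* Fix $k=\Lambda^l$ and $\eta>0$, and put $s=\sigma_{j+1}(l)$. Among the blocks starting at times $\Lambda^{l'}\le k$, call those with $l'\le s-\eta$ early and the others late.

The function $l'-\sigma_j(l')$ is increasing, and by (3) it equals $\alpha l$ at $l'=s$. So the early blocks contain $\prec\Lambda^{\alpha l-(1-\theta_j)\eta}$ points of $\mathcal B_{j+1}$. By (∗), for large $n$ all their packets land before time $k/2$.

Average $W_{j+1}(t)$ over $k/2<t\le k$. By monotonicity,
$$W_{j+1}(k)\le\frac2k\sum_{e^-\text{ in a late block}}p_e\,\xi_{j+1}(e^-)\min(\ell_e,k).$$
We have $\mathbb E\min(\ell_e,k)\le Ck^{1-\alpha}$, and the exponent in (13) is decreasing because $\theta_j>\alpha$. The compensator of the right side is therefore
$$\prec\Lambda^{-\alpha l+\alpha(s-\eta)-\sigma_j(s-\eta)}=\Lambda^{(\alpha-1)s+(\theta_j-\alpha)\eta},$$
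where (3) was used again. As $\eta$ is arbitrary, the induction is complete.

*Step 3: the last assertion.* Let $J<\infty$. Put $\sigma_0=0$, so that (11) holds trivially for $j=0$. The function $l-\sigma_{J-2}(l)$ is increasing, and $l-\sigma_{J-1}(l)$ is nonincreasing. At $l=\lambda_{J-1}$ both equal $\lambda_{J-1}-\lambda_{J-2}=\alpha\lambda_J$. Since $\mathcal B_J\subset\mathcal B_{J-1}$, the set $\mathcal B_J$ has $\prec\Lambda^{\alpha\lambda_J}$ points up to time $\Lambda^A$. Now apply (∗). ∎

### E. Lower Bound on the Number of Violations

*Lemma 4.6:* There is a constant $B_0\ge1$ such that, for every point $a$, every integer $h\ge1$ and all large $L$, the following holds with probability at least $1-C/L$. At least $hL^{-B_0}$ points $v$ with $t_a\le t_v<t_a+h$ satisfy $g(a,v)\ge h^{\alpha-1}L^{-B_0}$.

*Proof:* Since $\mathbb E\min(\ell_e,h)\le Ch^{1-\alpha}$, the first $\lfloor h^\alpha/L\rfloor$ steps of the averaged token take time at least $h$ with probability at most $C/L$. Outside an event of probability $C/L$, the conditional probability of this given the delays is at most $1/2$. In that case the sum of $g(a,\cdot)$ over the window is at least $h^\alpha/(2L)$. Points with $g<h^{\alpha-1}/(4NL)$ contribute at most $h^\alpha/(4L)$ to the sum.

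Fix $q$ as in Lemma 4.3(a). Outside another event of probability $C/L$, the sum of $g^q$ over the window is at most $Lh^{1+q(\alpha-1)}$. By Hölder's inequality, the remaining points then number at least $chL^{-(q+1)/(q-1)}$. ∎

For dyadic $T$, put $L=L_T=(\log_2T)^2$, so that $\sum_T1/L_T<\infty$. A *$T$-packet* is a link packet emitted before time $T/2$ and landing in $[T,2T)$. Let $B=B_0+4$.

*Lemma 4.7:* Let $T$ be large and dyadic. Let $\rho,\omega\ge0$ and the integer $1\le h\le T/L$ be deterministic, and suppose that
$$\omega':=\omega h^{\alpha-1}L^{-B}\ge\rho T^{\alpha-1}L^B.$$
Call a point *marked* if $|z|-\rho y>\omega$ there. Outside an event of probability $C/L$, both of the following hold.

(a) If at least $LT^\alpha$ points before time $T/2$ are marked, then a marked point emits a $T$-packet.

(b) If a marked point emits a $T$-packet, then at least $hL^{-B}$ points with times in $[T,4T)$ satisfy $|z|-\rho y>\omega'$.

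*Proof:* Order the packets by emission time, breaking ties in a fixed way. Given the earlier delays, each link packet emitted before $T/2$ is a $T$-packet with probability at least $cT^{-\alpha}$. So (a) fails with probability at most $e^{-cL}$.

For (b), condition on the identity of the first $T$-packet $e$ emitted by a marked point. Its landing time is then independent of all the other delays, and takes each value with probability at most $C/T$. The delays from time $T$ onwards keep their law. Let $\xi=\pm z-\rho y$, with the sign chosen so that $\xi(e^-)>\omega$. Let $\tilde\xi$ be the result of never delivering $e$. It depends only on the other delays, and
$$\xi=\tilde\xi+p_e\,\xi(e^-)\,g(e^+,\cdot).$$

Put $n_0=hL^{-B_0-1}$. By Lemma 4.6, outside an event of probability $C/L$, the last term exceeds $5\omega'$ at $3n_0$ or more points of the window $[t_{e^+},t_{e^+}+h)$.

Cut $[T,\infty)$ into intervals of length $h$. Call an interval *loud* if $\tilde\xi<-4\omega'$ at $n_0$ or more of its points. Put $Q=\lceil T/(hL)\rceil$. The window meets one of the first $Q$ loud intervals with probability at most $CQh/T\le C/L$. Exclude this event too. There are two cases.

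If the window meets no loud interval, then it contains fewer than $2n_0$ points with $\tilde\xi<-4\omega'$. So $\xi>\omega'$ at $n_0$ or more points, which gives (b).

Otherwise, $Q$ loud intervals lie entirely before $t_{e^+}$, where $\tilde\xi=\xi$. Then at least $Qn_0\ge TL^{-B_0-2}$ points with times in $[T,2T)$ have $\xi<-4\omega'$. At these points $|z|-\rho y>4\omega'-2\rho y$. If $\rho=0$, this gives (b). If $\rho>0$, Lemma 4.1 shows that $\sum_{t_v<4T}y(v)\le LT^\alpha$ outside an event of unconditional probability $C/L$. Then at most $TL^{1-B}=TL^{-B_0-3}$ of the points have $\rho y>\omega'$, and the others give (b). ∎

Let $\nu^*(T,\rho)\le\nu(T,\rho)$ be the number of points with times in $[T,4T)$ at which $|z|-\rho y>\rho T^{\alpha-1}$. Put $B_1=B+1+2B/(1-\alpha)$.

*Corollary 4.1:* Let $T$ be large and dyadic, and let $\rho>0$ and $1\le S\le TL^{-B_1}$ be deterministic. Outside an event of probability $C/L$, if at least $LT^\alpha$ points before time $T/2$ satisfy $|z|-\rho y>\rho S^{\alpha-1}$, then $\nu^*(T,\rho)\ge(T/S)L^{-B_1}$.

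*Proof:* Apply Lemma 4.7 with $\omega=\rho S^{\alpha-1}$ and $h=\lfloor(T/S)L^{-2B/(1-\alpha)}\rfloor$. ∎

The next lemma supplies the error from which the relay starts.

*Lemma 4.8:* (a) Almost surely outside $\mathcal E$, for every $\eta>0$ and all large dyadic $T$, at least $T^{1-\eta}$ points with times in $[T,4T)$ satisfy $|z|>T^{-1-\eta}$.

(b) We have $\mathbb P(\mathcal E)<1$. For a given graph and a given $x(0)$, $\mathbb P(\mathcal E)=0$ for Lebesgue almost every choice of the link weights.

*Proof:* Let $\mathcal A(T,\omega)$ be the event that at least $TL^{-B-2}$ points with times in $[T,4T)$ have $|z|>\omega$. Call a point *live* if $z\ne0$ there. We use Lemma 4.7 with $\rho=0$ and $h=\lfloor T/L\rfloor$.

First take $\omega=0$. By the Borel–Cantelli lemma, almost surely two implications hold for all large dyadic $T$. A $T$-packet from a live point implies $\mathcal A(T,0)$. Also, $\mathcal A(T,0)$ implies both $\mathcal A(8T,0)$ and $\mathcal A(16T,0)$.

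Outside $\mathcal E$, chains of live points lead from time $0$ to arbitrarily late times. Telescoping along these chains gives
$$\sum_{e^-\text{ live}}\log\Big(1+\frac{\ell_e}{1+t_{e^-}}\Big)=\infty .$$
Each term has conditional mean at most $C(1+t_{e^-})^{-\alpha}$. By (F2), $\sum_{w\text{ live}}(1+t_w)^{-\alpha}=\infty$ almost surely outside $\mathcal E$. By (F3), infinitely many packets from live points then have $\ell_e>4(1+t_{e^-})$. Each of these is a $T$-packet for some dyadic $T$, and these $T$ are unbounded. Hence $\mathcal A(T,0)$ holds for all large dyadic $T$.

Next, let $T^\flat$ be the least dyadic number that is at least $T^\alpha L^{B+3}$. For large $T$ and outside an event of probability $C/L$, Lemma 4.7 shows that $\mathcal A(T^\flat,\omega)$ implies $\mathcal A(T,\omega T^{\alpha-1}L^{-B})$.

Given $\delta>0$, choose a large dyadic $T_0$, and then a small $\omega_0>0$. They can be chosen so that $\sum_{T\ge T_0}C/L_T\le\delta$ and, outside $\mathcal E$ and an event of probability $\delta$, $\mathcal A(T,\omega_0)$ holds for all dyadic $T\in[T_0^\flat,T_0)$. Put $\omega(T)=\omega_0$ on this range, and $\omega(T)=\omega(T^\flat)T^{\alpha-1}L^{-B}$ for $T\ge T_0$. Outside $\mathcal E$ and an event of probability $2\delta$, all the events $\mathcal A(T,\omega(T))$ then hold. Now
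$$T\omega(T)\ge T^\flat\omega(T^\flat)\,L^{-2B-4},$$
and the recursion reaches the initial range in $O(\log\log T)$ steps. So $\omega(T)\ge T^{-1-o(1)}$, which proves (a).

For (b), choose $i$ with $z_i(0)\ne0$. Condition on the event, of positive probability, that no link packet lands before a large dyadic time $T_0$. Then $z_i(k)=p_{ii}^kz_i(0)\ne0$ for $k<T_0$. The proof of Lemma 4.7 with $\rho=0$ is unaffected for $T\ge2T_0$. Indeed, the delays remain independent, $T$-packets become no less likely, and their landing times keep the same conditional law. Applying the lemma at $T=2\cdot8^jT_0$, $j\ge0$, shows that $\mathcal E$ fails with positive conditional probability.

Finally, for fixed $k$ and fixed delays, $z_i(k)$ is a polynomial in the link weights with constant term $z_i(0)\ne0$. There are countably many such polynomials, so for almost every choice of weights none of them vanishes. ∎

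### F. The Exponents

The following statements assume Definitions 1 and 2 and the initial conditions of Section III. Limits in $T$ are taken along dyadic numbers.

*Theorem 4.1:* Let $1\le l<\lambda_J$. Almost surely outside $\mathcal E$,
$$\lim_{T\to\infty}\frac{\log\nu(T,T^{-\alpha/l})}{\log T}=1-\frac{\sigma(l)}{l}.$$

*Proof:* For the upper bound, choose $j<J$ with $l\in[\lambda_j,\lambda_{j+1}]$. Apply (11) to $z$ and $-z$, with $\gamma=1/l$, $A=l+1$ and $j_0=j$, on the blocks $I_T$ and $I_{2T}$.

For the lower bound, fix any $\gamma>0$. Let $\Lambda=2^{\gamma n}$ and $\rho=\Lambda^{-\alpha}$, and let $T_l$ be the largest dyadic number not exceeding $\Lambda^l$. We show by induction on $j<J$ that, for each $l\in(\lambda_j,\lambda_{j+1})$, almost surely outside $\mathcal E$,
$$\nu^*(T_l,\rho)\ge\Lambda^{l-\sigma_j(l)-o(1)}.\tag{14}$$
Each use of Corollary 4.1 below fails with probability $O(n^{-2})$, so almost surely it fails for only finitely many $n$.

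Let $j=1$. Take $s\in(\alpha l,1)$ and a small $\eta>0$. By Lemma 4.8(a), at least $\Lambda^{s-\eta}$ points before time $4T_s$ have $|z|>2\Lambda^{-s-\eta}$. By Lemma 4.1 and the Borel–Cantelli lemma, the sum of $y$ over these times is eventually at most $\Lambda^{\alpha s+\eta}$. So at most $\Lambda^{s-\alpha(1-s)+2\eta}$ points have $\rho y>\Lambda^{-s-\eta}$. It follows that at least $\Lambda^{s-\eta}/2$ points satisfy
$$|z|-\rho y>\Lambda^{-s-\eta}=\rho S^{\alpha-1},\qquad S=\Lambda^{(s+\eta-\alpha)/(1-\alpha)}.$$
As $s-\eta>\alpha l$, Corollary 4.1 applies with $T=T_l$. Letting $\eta\downarrow0$ and $s\downarrow\alpha l$ gives (14).

Now let $j+1<J$ and $l\in(\lambda_{j+1},\lambda_{j+2})$. Take $s\in(\lambda_j,\lambda_{j+1})$ slightly larger than $\sigma_{j+1}(l)$. By (3) and $\theta_j<1$, we have $s-\sigma_j(s)>\alpha l$. So (14) at $s$ verifies the hypothesis of Corollary 4.1 with $S=T_s$ and $T=T_l$. We obtain $\nu^*(T_l,\rho)\ge\Lambda^{l-s-o(1)}$. Letting $s\downarrow\sigma_{j+1}(l)$ completes the induction.

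Taking $\gamma=1/l$ proves the lower bound when $l$ is not one of the $\lambda_j$. The remaining values follow because $\nu(T,T^{-\alpha/l})$ is nonincreasing in $l$ and $\sigma$ is continuous. ∎

*Theorem 4.2:* Let $1/4<\alpha<1$, and let $\vartheta$ and $J$ be as in (2). Almost surely $K_\rho<\infty$ for every $\rho>0$. Almost surely outside $\mathcal E$,
$$\lim_{\rho\downarrow0}\frac{\log K_\rho}{\log(1/\rho)}=\kappa(\alpha):=\frac{\lambda_J}{\alpha}=\alpha^{-(J+1)/2}\,\frac{\sin J\vartheta}{\sin\vartheta}.$$
The same limit holds for the last time at which some ratio differs from $\bar x$ by more than $\rho$.

*Proof:* Apply the last assertion of Lemma 4.5 to $z$ and $-z$, with $\gamma=1$ and $j_0=2J$. For large $n$, at time $\lfloor\Lambda^{\lambda_J+\eta}\rfloor+1$ we have $M-m\le2(J-1)\epsilon<\Lambda^{-\alpha}$. Since $K_\rho$ is monotone in $\rho$, this gives finiteness and the upper bound.

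For $1\le l<\lambda_J$, Theorem 4.1 shows that, for all large dyadic $T$, some ratio has error greater than $T^{-\alpha/l}$ at a time $\ge T$. Such a time precedes the termination time for that tolerance. Letting $l\uparrow\lambda_J$ gives the lower bound for both times. ∎

*Theorem 4.3:* Let $0<\alpha\le1/4$. Almost surely outside $\mathcal E$, there is a random $\rho_0>0$ such that, for every $\rho\in(0,\rho_0]$,
$$\lim_{T\to\infty}\frac{\log\nu(T,\rho)}{\log T}=\frac{1+\sqrt{1-4\alpha}}{2}.$$
In particular, $K_\rho=\infty$ for these tolerances.

*Proof:* The claimed limit is $1-\theta$, where $\theta(1-\theta)=\alpha$. For each $j\ge1$, eventually $\nu(T,\rho)\le\nu(T,T^{-\alpha/\lambda_j})$. Theorem 4.1 and $\lambda_{j-1}/\lambda_j\to\theta$ therefore give the upper bound.

For the lower bound, choose $\beta\in(0,1)$ with $\theta^\beta>1-\theta$, and put $\varphi(t)=\theta t-t^\beta$. Then
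$$\varphi(t)-\varphi(\varphi(t))=\alpha t+\big(\theta^\beta-(1-\theta)+o(1)\big)t^\beta .$$
Let $S(T)=2^{\lfloor\varphi(\log_2T)\rfloor}=T^{\theta+o(1)}$. The positive term of order $t^\beta$ dominates every multiple of $\log t$. So for large $T$, with $S=S(T)$,
$$\frac{S}{S(S)}\,L_S^{-B_1}\ge L_TT^\alpha .$$
By Corollary 4.1, outside an event of probability $C/L_T$, the inequality
$$\nu^*(T,\rho)\ge\frac{T}{S(T)}\,L_T^{-B_1}\tag{15}$$
holds at $T$ whenever it holds at $S(T)$.

Given $\delta>0$, choose a dyadic $T_0$ so large that $\sum_{T\ge T_0}C/L_T\le\delta$. By Lemma 4.8(a), we may also require the following outside $\mathcal E$ and an event of probability $\delta$: each interval $[T,4T)$ with dyadic $T\ge S(T_0)$ contains at least $T/S(T)$ live points. A live point is counted by $\nu^*(T,\rho)$ once $\rho$ is small enough. So there is a deterministic $\rho>0$ for which (15) holds at all dyadic $T\in[S(T_0),T_0)$, at the cost of a further probability $\delta$.

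By induction, (15) then holds for all dyadic $T\ge T_0$, outside $\mathcal E$ and an event of probability $3\delta$. It gives $\nu(T,\rho')\ge T^{1-\theta-o(1)}$ for all $\rho'\le\rho$. Since $\delta$ is arbitrary, the theorem follows. ∎

The long waits are caused by rare iterations, and an agent can smooth these out locally.

*Corollary 4.2:* For every $\alpha\in(0,1)$, every $\eta>0$ and every node $i$,
$$k^{\alpha-\eta}\,(r_i(k)-\bar x)\to0\ \text{ in probability},\qquad k^{\alpha-\eta}\left(\frac{\sum_{t\le k}x_i(t)}{\sum_{t\le k}y_i(t)}-\bar x\right)\to0\ \text{ almost surely}.$$

*Proof:* The first statement follows from Lemmas 4.3(b) and 4.4. Lemma 4.4 and the Borel–Cantelli lemma along dyadic times give $\sum_{t\le k}|z_i(t)|\le k^{o(1)}$ almost surely. Lemma 4.3(b) gives $\sum_{t\le k}y_i(t)\ge k^{\alpha-o(1)}$. ∎

## V. ILLUSTRATION

The first four pieces of the termination exponent are as follows.

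| Range of $\alpha$ | $J$ | $\kappa(\alpha)$ |
|---|---|---|
| $[1/2,\,1)$ | 2 | $\alpha^{-2}$ |
| $[(3-\sqrt5)/2,\,1/2)$ | 3 | $(1-\alpha)\,\alpha^{-3}$ |
| $[1/3,\,(3-\sqrt5)/2)$ | 4 | $(1-2\alpha)\,\alpha^{-4}$ |
| $[1/(4\cos^2(\pi/7)),\,1/3)$ | 5 | $(1-3\alpha+\alpha^2)\,\alpha^{-5}$ |

Each new piece corresponds to one more leg of the relay. Since $\tan\vartheta=\sqrt{4\alpha-1}$, formula (2) gives
$$\log\kappa(\alpha)\sim\frac{\pi\log2}{\sqrt{4\alpha-1}}\qquad(\alpha\downarrow1/4).$$

For $\alpha=1/3$ the relay sequence is $0,1,3,6,9,9$. Outside $\mathcal E$, errors above $T^{-1/3}$, $T^{-1/9}$ and $T^{-1/18}$ occur at $T^{1+o(1)}$, $T^{2/3+o(1)}$ and $T^{1/2+o(1)}$ of the iterations in $[T,4T)$, respectively. The max-min test stops after $\rho^{-27+o(1)}$ iterations. The ratio of accumulated states in Corollary 4.2 is already within $\rho$ after at most $\rho^{-3+o(1)}$ iterations.

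## VI. CONCLUSIONS

For independent power-law delays with tail exponent in $(0,1)$, the recursion (1) determines the termination exponent of the max-min test and the frequency of violations, outside the event of exact agreement. These exponents are the same on every fixed strongly connected network with positive self weights. The lower bounds concern the ratios held by the nodes, so no stopping rule can certify earlier that these ratios will stay within the tolerance. The dependence of the lower-order factors on the network, tail exponents $\alpha\ge1$, and a distributed stopping rule for the accumulated ratio are not treated here.
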